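\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypo}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xnom}{x^{\mathrm{nom}}}
\newcommand{\fnom}{f^{\mathrm{nom}}}
\newcommand{\xpi}{x^{\mathrm{pi}}}
\newcommand{\Vpi}{V^{\mathrm{pi}}}

\title{\textbf{The Optimal Rank-Based Reward for a Field of Agents:\\
A Proof by Comparison with an Affine Tariff}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alasseur, Bayraktar, Dumitrescu and
Jacquet on the optimal rank-based reward. The agents form a homogeneous
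continuum and control a Brownian drift at quadratic cost. The Principal has a
convex differentiable cost of mean consumption, whose derivative is below the
selling price at zero and above it at the no-bonus consumption. We compare
every reward with a single affine tariff. Optimality and uniqueness, for both
the original and the relaxed problem, then follow from the inequality
$\ln t\le t-1$ and the convexity of the cost. The proof needs no description of
the attainable equilibria and no optimality conditions on a space of densities.
Its only non-elementary ingredient is Girsanov's theorem. We also derive the
explicit formula for the agents' equilibrium by one integration.
\end{abstract}

% =====================================================================
\section{Introduction}

\subsection{Motivation and contributions}

An energy retailer that is penalized when its customers consume too much can
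pay them a bonus according to their rank in consumption. Alasseur, Bayraktar,
Dumitrescu and Jacquet~\cite{ABDJ} model this as a Stackelberg mean-field game
and solve it for a homogeneous population. Their main theorem
\cite[Theorem~2.6, with Lemma~2.5]{ABDJ} says that the optimal distribution of
consumption is Gaussian, with a mean determined by a scalar equation. It also
gives the optimal bonus and the retailer's gain in closed form.

Their proof passes through an optimization over distributions. It starts from
the best response and the quantile characterization of equilibria
in~\cite{BZ21}, and extends the equilibrium formula to rewards that include the
energy bill \cite[Theorem~2.2]{ABDJ}. It then describes all attainable
equilibria and the bonuses that induce them \cite[Lemma~A.2]{ABDJ}, and
rewrites the retailer's problem in terms of densities
\cite[Proposition~2.3]{ABDJ}. A relaxation of that problem is solved through
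Karush--Kuhn--Tucker conditions and an external sufficiency theorem
\cite[Lemmas~2.4 and~2.5]{ABDJ}.

Having solved the problem, the authors observe that the optimal total reward is
affine in consumption at equilibrium. We take this affine tariff $L$ as the
starting point. It charges the retailer's marginal cost, and it leaves a
consumer at most the reservation utility, whatever the consumer does. Hence any
acceptable contract pays, on average, at least what $L$ would pay for the same
behavior. As $L$ is affine, this amount depends only on the mean consumption,
and one is left with a convex function of a real variable.

The contributions of this note are the following.
\begin{itemize}
\item We prove the main theorem of~\cite{ABDJ} by this comparison
(Theorem~\ref{thm:main}). One inequality treats the original and the relaxed
problem together, and its equality case gives uniqueness for both. No result
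of~\cite{ABDJ} or~\cite{BZ21} is assumed.
\item We prove the equilibrium formula \cite[Theorem~2.2]{ABDJ} directly from
the definition of an equilibrium (Theorem~\ref{thm:eq}). In the main theorem,
it serves only to ensure that a bonus has at most one equilibrium.
\item We record three by-products, which the main proof does not use. They
concern several clusters (Proposition~\ref{prop:het}), arbitrary contracts
(Proposition~\ref{prop:fb}) and bounded bonuses (Proposition~\ref{prop:bdd}).
\end{itemize}

\subsection{Related literature}

Mean-field games with rank-based rewards are studied
in~\cite{BZ16,BCZ,NZ,BZ21}. Besides~\cite{ABDJ}, the closest work is that of
Bayraktar and Zhang~\cite{BZ21}. They compute the best response with
Schr\"odinger bridges, and obtain the equilibrium for purely rank-based rewards
by differentiating with respect to the rank \cite[Theorem~3.2]{BZ21}. Our proof
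of Theorem~\ref{thm:eq} is an integrated form of that computation, carried out
after absorbing the bill into the Gaussian density. The expression of a reward
as a log-likelihood ratio is theirs as well \cite[Theorem~5.1]{BZ21}. We know
of no earlier proof of Theorem~\ref{thm:main} other than the one
in~\cite{ABDJ}.

The economic ideas behind the comparison, marginal-cost pricing among them, are
classical. Lazear and Rosen~\cite{LR} showed that tournaments between
risk-neutral agents can be as efficient as piece rates. Green and
Stokey~\cite{GS} showed that large tournaments do as well as individual
contracts. Linear contracts and constant efforts in Brownian models go back to
Holmstr\"om and Milgrom~\cite{HM}. On the mathematical side, our use of
$\ln t\le t-1$ is the usual proof of Gibbs' inequality, and Lemma~\ref{lem:V}
is the easy half of the variational formula of Bou\'e and Dupuis~\cite{BD}.
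What is new here is only the use of these ideas as a direct proof.

Section~\ref{sec:model} presents the model and proves the main theorem.
Section~\ref{sec:ext} considers other classes of contracts.
\emph{Lemma~\ref{lem:V} and Theorem~\ref{thm:eq} are proved in the Appendix.}

% =====================================================================
\section{Model}\label{sec:model}

\subsection{Notation and assumptions}

For a distribution $\mu$ on $\R$, we write $F_\mu$, $q_\mu$, $f_\mu$ and
$m_\mu$ for its distribution function, quantile function, density and mean. Let
$\mathcal P^+(\R)$ be the set of distributions with a strictly positive
density, and let $N$ be the standard normal distribution function. We fix
$c,\sigma,T>0$, $p\ge0$ and $\xnom,\tau\in\R$, and put $\lambda=2c\sigma^2$.
The population is homogeneous, except in Section~\ref{sec:het}.

\begin{itemize}
\item[$\diamond$] \textbf{Consumers.} Let $W$ be a Brownian motion on a
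filtered probability space. An \emph{effort} is a progressively measurable
process $a$ with $\E\int_0^T a_t^2\,dt<\infty$. It leads to the cumulated
consumption
\[
X^a_T=\xnom+\int_0^T a_t\,dt+\sigma W_T .
\]
Let $g_m$ be the normal density with mean $m$ and standard deviation
$\sigma\sqrt T$. Without effort, consumption has density $\fnom=g_{\xnom}$.

\item[$\diamond$] \textbf{Retailer.} The retailer sells energy at price $p$ and
pays a \emph{bonus}, which is a Borel function $B:(0,1)\to\R$ of the rank. In a
population distributed as $\mu\in\mathcal P^+(\R)$, the total reward for
consuming $x$ is
\[
R_\mu(x)=B(F_\mu(x))-px .
\]

\item[$\diamond$] \textbf{Regulator's incentive.} A mean consumption $m$ costs
the retailer $\kappa(m)$, penalties included.
\end{itemize}

We use two constants from~\cite{ABDJ}, where they arise as the mean consumption
and the utility without bonus:
\begin{equation}\label{eq:pi}
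\xpi=\xnom-\frac{pT}{2c},\qquad
\Vpi=-p\xpi-\frac{p^2T}{4c}=\frac cT\big[(\xpi)^2-(\xnom)^2\big].
\end{equation}
The consumers' reservation utility is $\bar V=\Vpi+\tau\xnom$.

\begin{hypo}\label{hyp}
The cost $\kappa:\R\to\R$ is convex and differentiable, and
$\kappa'(0)<p<\kappa'(\xpi)$.
\end{hypo}

This is \cite[Assumption~2.4]{ABDJ} without the requirement that $\kappa$ be
increasing.

Two elementary facts are used throughout. First, if $X\sim\mu$ and $F_\mu$ is
continuous, then the rank $F_\mu(X)$ is uniform on $(0,1)$. Second, Gaussian
log-likelihood ratios are affine:
\begin{equation}\label{eq:gauss}
\lambda\ln\frac{g_m(x)}{\fnom(x)}
=\frac cT\big[(x-\xnom)^2-(x-m)^2\big]
=\frac cT\big[(\xnom)^2-m^2\big]+\frac{2c}{T}(m-\xnom)\,x .
\end{equation}

\subsection{Mean-field game between agents}

\paragraph{Utility function.}
Given a bonus $B$ and a population $\mu\in\mathcal P^+(\R)$, a consumer's value
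is
\begin{equation}\label{eq:cons}\tag{$P^{\mathrm{cons}}$}
V(B,\mu)=\sup_a\ \E\Big[R_\mu(X_T^a)-c\int_0^T a_t^2\,dt\Big].
\end{equation}
In~\cite{ABDJ}, controls need only satisfy $\E\int_0^T|a_t|\,dt<\infty$. We
count those of infinite expected cost as having utility $-\infty$. This is
automatic when $R_\mu$ has at most linear growth, as it does for bounded
bonuses and at the optimum found below.

\begin{definition}[Mean-field Nash equilibrium]\label{def:eq}
A distribution $\mu\in\mathcal P^+(\R)$ is an \emph{equilibrium} for $B$ if
$\gamma(\mu):=\int_\R \fnom e^{R_\mu/\lambda}\,dx$ is finite and
\begin{equation}\label{eq:fix}
f_\mu=\frac{1}{\gamma(\mu)}\,\fnom\,e^{R_\mu/\lambda}\qquad\text{a.e.}
\end{equation}
\end{definition}

This is \cite[Definition~2.1]{ABDJ}. For a bonus that is real-valued on
$[0,1]$, positivity of the density already follows from~\eqref{eq:fix}.

\paragraph{Previous results.}
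The definition is motivated by \cite[Proposition~2.1]{BZ21}, which identifies
the right-hand side of~\eqref{eq:fix} with the best response to $\mu$, and
$\lambda\ln\gamma(\mu)$ with its value. We need only the following inequality,
which we prove in the Appendix.

\begin{lemma}[Upper bound on the utility]\label{lem:V}
If $\gamma(\mu)<\infty$, then the expectations in~\eqref{eq:cons} are well
defined in $[-\infty,\infty)$, and $V(B,\mu)\le\lambda\ln\gamma(\mu)$.
\end{lemma}

\paragraph{The equilibrium.}
The next statement contains \cite[Theorem~2.2]{ABDJ}.

\begin{theorem}[Explicit equilibrium]\label{thm:eq}
Let $B$ be a bonus and put $I(r)=\int_0^r e^{-B(z)/\lambda}\,dz$. An
equilibrium exists if and only if $I(1)<\infty$, which holds in particular for
bounded $B$. It is then unique, and
\begin{equation}\label{eq:q}
q_\mu(r)=\xnom-\frac{pT}{2c}+\sigma\sqrt T\,N^{-1}\Big(\frac{I(r)}{I(1)}\Big).
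\end{equation}
Thus $q_\mu=q_\nu-\frac{pT}{2c}$, where $\nu$ is the equilibrium for $p=0$.
\end{theorem}

\subsection{The Principal's problem}

We call a bonus $B$ \emph{feasible} if it is non-increasing and integrable, has
an equilibrium $\mu$ with a finite first moment, and satisfies
$V(B,\mu)\ge\bar V$. For a bounded non-increasing bonus, only the last
condition is a constraint. Unbounded bonuses are allowed because the optimal
bonus of~\cite{ABDJ} is unbounded. The retailer solves
\begin{equation}\label{eq:ret}\tag{$P^{\mathrm{ret}}$}
\pi^*=\sup_{B\text{ feasible}}\pi(B),\qquad
\pi(B)=pm_\mu-\kappa(m_\mu)-\int_0^1B(r)\,dr .
\end{equation}
Since the rank is uniform,
\begin{equation}\label{eq:profit}
-\pi(B)=\kappa(m_\mu)+\int_\R R_\mu\,d\mu .
\end{equation}
The theorem of~\cite{ABDJ} also makes an assertion about the relaxed problem
\begin{equation}\label{eq:rel}\tag{$\widetilde P^{\mathrm{ret}}$}
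\min_\mu J(\mu),\qquad
J(\mu)=\kappa(m_\mu)+\lambda\int_\R\ln\frac{f_\mu}{\fnom}\,d\mu ,
\end{equation}
where $\mu$ ranges over all distributions with a density and a finite first
moment.

\subsubsection{Homogeneous population}

\begin{theorem}[Optimal reward]\label{thm:main}
Suppose that Assumption~\ref{hyp} holds, and put $\delta(m)=p-\kappa'(m)$.
\begin{enumerate}
\item[(i)] The equation
\begin{equation}\label{eq:m}
m-\xpi=\frac{T}{2c}\,\delta(m)
\end{equation}
has exactly one real solution $m^*$, and $0<m^*<\xpi$.
\item[(ii)] The normal distribution $\mu^*$ with density $g_{m^*}$ is the
unique solution of~\eqref{eq:rel}.
\item[(iii)] The bonus
\begin{equation}\label{eq:B}
B^*(r)=\tau\xnom+\frac cT\big[(\xpi)^2-(m^*)^2\big]+\delta(m^*)\,q_{\mu^*}(r)
\end{equation}
is strictly decreasing, has $\mu^*$ as its equilibrium, and is the unique
solution of~\eqref{eq:ret}. The retailer's gain is
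\begin{equation}\label{eq:gain}
\pi^*=m^*\kappa'(m^*)-\kappa(m^*)+\frac{m^*+\xpi}{2}\,\delta(m^*)-\tau\xnom .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The derivative $\kappa'$ is non-decreasing and continuous, so
Assumption~\ref{hyp} forces $\xpi>0$. The function
$m\mapsto m-\xpi-\frac T{2c}\delta(m)$ is continuous, strictly increasing,
negative at $0$ and positive at $\xpi$. This proves~(i). It also gives
$\delta(m^*)<0$, so $B^*$ is strictly decreasing.

\medskip\noindent\emph{Step 1: the affine tariff.} Put
\begin{equation}\label{eq:L}
L=\bar V+\lambda\ln\frac{g_{m^*}}{\fnom}.
\end{equation}
Equation~\eqref{eq:m} says that $\frac{2c}T(m^*-\xnom)=-\kappa'(m^*)$.
By~\eqref{eq:pi} and~\eqref{eq:gauss}, therefore,
\begin{equation}\label{eq:L2}
L(x)=\tau\xnom+\frac cT\big[(\xpi)^2-(m^*)^2\big]-\kappa'(m^*)\,x
=B^*(F_{\mu^*}(x))-px .
\end{equation}
So $L$ is the total reward under $B^*$ in the population $\mu^*$,
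and~\eqref{eq:L} shows that $\mu^*$ is the equilibrium for $B^*$. The constant
effort $a^*=(m^*-\xnom)/T$ has utility $L(m^*)-\frac cT(m^*-\xnom)^2$, which
equals $\bar V$ by~\eqref{eq:gauss}. Hence $B^*$ is feasible.
By~\eqref{eq:profit}, $\pi(B^*)=-(\kappa+L)(m^*)$. This is the right-hand side
of~\eqref{eq:gain}, because $\frac cT(m^*-\xpi)=\frac12\delta(m^*)$.

\medskip\noindent\emph{Step 2: comparison.} Let $\mu$ have a density $f$ and a
finite first moment, and let $R$ be a Borel function such that
\begin{equation}\label{eq:acc}
R\ge\bar V+\lambda\ln\frac{f}{\fnom}\qquad\mu\text{-a.e.}
\end{equation}
Subtracting this from~\eqref{eq:L} and using $\ln t\le t-1$, we get
\begin{equation}\label{eq:point}
L-R\le\lambda\ln\frac{g_{m^*}}{f}\le\lambda\Big(\frac{g_{m^*}}{f}-1\Big)
\qquad\mu\text{-a.e.}
\end{equation}
The last term is $\mu$-integrable with integral at most $0$, and $L$ is affine.
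Hence
\begin{equation}\label{eq:pay}
\int_\R R\,d\mu\ge L(m_\mu),
\end{equation}
where the integral may be $+\infty$. Equality in~\eqref{eq:pay} forces equality
throughout~\eqref{eq:point}, so that $f=g_{m^*}$ and $R=L$ hold $\mu$-a.e. In
that case $f\le g_{m^*}$ Lebesgue-a.e., and thus $\mu=\mu^*$.

By~\eqref{eq:L2}, the convex function $\kappa+L$ has derivative zero at $m^*$.
We conclude that
\begin{equation}\label{eq:key}
\kappa(m_\mu)+\int_\R R\,d\mu\ \ge\ (\kappa+L)(m_\mu)\ \ge\ (\kappa+L)(m^*)
=-\pi(B^*),
\end{equation}
and that the two ends are equal if and only if $\mu=\mu^*$ and $R=L$ a.e.

\medskip\noindent\emph{Step 3: the two problems.} For~(ii), let $R$ be the
right-hand side of~\eqref{eq:acc}. The left end of~\eqref{eq:key} is then
$J(\mu)+\bar V$, so $\mu^*$ is the unique minimizer of $J$.

For~(iii), let $B$ be feasible with equilibrium $\mu$. By~\eqref{eq:fix} and
Lemma~\ref{lem:V},
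\[
R_\mu-\lambda\ln\frac{f_\mu}{\fnom}=\lambda\ln\gamma(\mu)\ge V(B,\mu)\ge\bar V
\qquad\text{a.e.}
\]
So $R=R_\mu$ satisfies~\eqref{eq:acc}, and~\eqref{eq:key} reads
$\pi(B)\le\pi(B^*)$. Equality requires $\mu=\mu^*$ and $R_\mu=L$ a.e., that is,
$B=B^*$ a.e. Since $B$ is monotone and $B^*$ is continuous, they then agree on
all of $(0,1)$.
\end{proof}

Substituting $q_{\mu^*}=m^*+\sigma\sqrt T\,N^{-1}$ and~\eqref{eq:m}
into~\eqref{eq:B} gives a shorter form of the optimal bonus:
\begin{equation}\label{eq:Bshort}
B^*(r)=\tau\xnom+\frac{T}{4c}\,\delta(m^*)^2
+\delta(m^*)\,\sigma\sqrt T\,N^{-1}(r).
\end{equation}

\subsubsection{Heterogeneous population}\label{sec:het}

Consider $K$ clusters with proportions $\rho_k>0$ and parameters
$\xnom_k,c_k,\sigma_k>0$. Agents are ranked within their own cluster. If
cluster $k$ receives a feasible bonus $B_k$ with equilibrium $\mu_k$, the
retailer earns $pm-\kappa(m)-\sum_k\rho_k\int_0^1B_k\,dr$, where
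$m=\sum_k\rho_km_{\mu_k}$. In~\cite{ABDJ} the bonuses must also be \emph{fair},
meaning that $B_k=\xnom_k\beta$ for a common function $\beta$.

\begin{prop}[When the optimal bonuses are fair]\label{prop:het}
Put $\bar x=\sum_k\rho_k\xpi_k$ and $1/\bar c=\sum_k\rho_k/c_k$, and suppose
that Assumption~\ref{hyp} holds with $\bar x$ in place of $\xpi$. Let $m^*$
solve $m-\bar x=\frac T{2\bar c}\delta(m)$, and put $\delta^*=\delta(m^*)$.
Among all families of feasible bonuses, fair or not, the unique optimal one is
\[
B_k^*(r)=\tau\xnom_k+\frac{T}{4c_k}(\delta^*)^2
+\delta^*\sigma_k\sqrt T\,N^{-1}(r).
\]
It is fair if and only if $c_k\xnom_k$ and $\sigma_k/\xnom_k$ do not depend
on~$k$.
\end{prop}

\begin{proof}
As before, $m^*$ exists and is unique, and $\delta^*<0$. Put
$m_k=\xpi_k+\frac T{2c_k}\delta^*$, so that $\sum_k\rho_km_k=m^*$. Define $L_k$
by~\eqref{eq:L}, with the parameters of cluster $k$ and with $m_k$ in place of
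$m^*$. By~\eqref{eq:gauss}, every $L_k$ has slope $-\kappa'(m^*)$. The
computations of Step~1 and~\eqref{eq:Bshort} show that $B^*_k$ is feasible,
with equilibrium mean $m_k$ and total reward $L_k$.

Now take any feasible family and apply~\eqref{eq:pay} to each cluster, as in
Step~3. Put $\bar L=\sum_k\rho_kL_k$. Since the slopes agree, the profit is at
most
\[
-\kappa(m)-\sum_k\rho_kL_k(m_{\mu_k})=-(\kappa+\bar L)(m)
\le-(\kappa+\bar L)(m^*).
\]
The family $(B_k^*)$ attains this bound. By the equality case
of~\eqref{eq:pay}, no other family does. The last assertion follows by dividing
$B_k^*$ by $\xnom_k$, since $\delta^*\ne0$.
\end{proof}

The condition obtained is the scaling condition of
\cite[Proposition~2.4]{ABDJ}. When it holds, $(B_k^*)$ also solves the problem
restricted to fair bonuses. When it fails, we obtain only an upper bound for
that problem.

% =====================================================================
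\section{Extensions}\label{sec:ext}

We return to a homogeneous population and keep the notation $L$, $a^*$, $\mu^*$
from the proof of Theorem~\ref{thm:main}.

\paragraph{Arbitrary contracts.}
The comparison can also be made at the level of efforts, where it amounts to
completing a square. By~\eqref{eq:gauss},
$L(x)=\bar V-cT(a^*)^2+2ca^*(x-\xnom)$. Every effort $a$ therefore satisfies
\begin{equation}\label{eq:square}
\E\Big[L(X^a_T)-c\int_0^Ta_t^2\,dt\Big]=\bar V-c\,\E\int_0^T(a_t-a^*)^2\,dt .
\end{equation}

\begin{prop}[First best]\label{prop:fb}
Suppose that Assumption~\ref{hyp} holds. Let $a$ be an effort, and let the net
payment to the consumer be any integrable random variable $\xi$ with
$\E[\xi-c\int_0^Ta_t^2\,dt]\ge\bar V$. Then the retailer's profit satisfies
\[
-\kappa(\E X_T^a)-\E\xi\ \le\ \pi^*-c\,\E\int_0^T(a_t-a^*)^2\,dt .
\]
\end{prop}

\begin{proof}
By~\eqref{eq:square}, $\E\xi\ge L(\E X^a_T)+c\,\E\int_0^T(a_t-a^*)^2\,dt$. Add
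$\kappa(\E X^a_T)$ to both sides and use
$\kappa+L\ge(\kappa+L)(m^*)=-\pi^*$.
\end{proof}

Thus the retailer would gain nothing from observing or dictating the effort.
One may also prefer to define an equilibrium as a distribution $\mu$ that is
the law of $X_T^a$ for an optimal effort in~\eqref{eq:cons}.
By~\eqref{eq:square}, $\mu^*$ is an equilibrium for $B^*$ in that sense too.
The proof above, with $\xi=R_\mu(X^a_T)$, shows that no such equilibrium with
utility at least $\bar V$ is more profitable. This argument does not need
Girsanov's theorem.

\paragraph{Bounded bonuses.}
A truncation, of the kind used in~\cite{ABDJ,BZ21}, shows that allowing
unbounded bonuses has not changed the value of the problem.

\begin{prop}[Value over bounded bonuses]\label{prop:bdd}
Under Assumption~\ref{hyp}, $\pi^*$ is also the supremum of $\pi$ over the
feasible bonuses that extend continuously to $[0,1]$.
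\end{prop}

\begin{proof}
Let $b(x)=L(x)+px$, a decreasing affine function, and let
$b_n=\max(-n,\min(b,n))$. Let $\mu_n$ have density proportional to
$\fnom(x)e^{(b_n(x)-px)/\lambda}$, and put
\[
B_n=b_n\circ q_{\mu_n}+\varepsilon_n,\qquad
\varepsilon_n=\int_\R(b-b_n)\,d\mu^* .
\]
Then $B_n$ is non-increasing, extends continuously to $[0,1]$, and has
equilibrium $\mu_n$. By the choice of $\varepsilon_n$, the effort $a^*$ still
has utility $\bar V$, so $B_n$ is feasible. Since $|b_n|\le|b|$, dominated
convergence gives $\varepsilon_n\to0$, $m_{\mu_n}\to m^*$ and
$\int b_n\,d\mu_n\to\int b\,d\mu^*=\int_0^1B^*\,dr$. Hence $\pi(B_n)\to\pi^*$.
\end{proof}

% =====================================================================
\section{Conclusion}

For a homogeneous population, the optimal rank-based reward of~\cite{ABDJ} is
marginal-cost pricing written in terms of ranks. Comparing any other reward
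with this tariff proves optimality and uniqueness in one step. The comparison
extends to several clusters under the scaling condition. It does not determine
the best fair bonus without that condition, a case that~\cite{ABDJ} treats
numerically.

% =====================================================================
\appendix
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:V}}

For an effort $a$, put
\[
M^a=\frac1\sigma\int_0^Ta_t\,dW_t,\qquad
Y^a=\frac1\lambda\Big(R_\mu(X_T^a)-c\int_0^Ta_t^2\,dt\Big)-M^a .
\]
Suppose first that $\int_0^Ta_t^2\,dt$ is bounded by a constant. Girsanov's
theorem with Novikov's condition \cite[Section~3.5]{KS} states that
$\exp(-M^a-\frac1{2\sigma^2}\int_0^Ta_t^2\,dt)$ is then the density of a
probability measure under which $W+\sigma^{-1}\int_0^\cdot a_t\,dt$ is a
Brownian motion. Under that measure, $X_T^a$ has density $\fnom$. As
$c/\lambda=1/(2\sigma^2)$, this gives $\E e^{Y^a}=\gamma(\mu)$.

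For a general effort, let $a^n$ equal $a$ until $\int_0^ta_s^2\,ds$ reaches
$n$, and zero afterwards. Almost surely, $Y^{a^n}=Y^a$ for all large $n$. By
Fatou's lemma, $\E e^{Y^a}\le\gamma(\mu)$. So the positive part of $Y^a$ is
integrable, and Jensen's inequality gives $\E Y^a\le\ln\gamma(\mu)$. Since
$M^a$ is square-integrable with mean zero, the utility of $a$ is well defined
and equals $\lambda\,\E Y^a\le\lambda\ln\gamma(\mu)$. \qed

\subsection*{Proof of Theorem~\ref{thm:eq}}

By~\eqref{eq:gauss}, $\fnom(x)e^{-px/\lambda}$ is a constant multiple of
$g_{\xpi}(x)$. Let $\mu$ be a distribution for which $F_\mu$ is continuous and
strictly increasing, as it is for every equilibrium. Then $\mu$ is an
equilibrium if and only if, for some $C\in(0,\infty)$,
\[
e^{-B(F_\mu(x))/\lambda}\,\mu(dx)=C\,g_{\xpi}(x)\,dx .
\]
Indeed, this identity says that $\mu$ has a positive density proportional to
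$\fnom e^{R_\mu/\lambda}$. The two measures are equal if and only if they agree
on every half-line $(-\infty,x]$. Since the rank is uniform, this means that
\begin{equation}\label{eq:cdf}
I(F_\mu(x))=C\,N\Big(\frac{x-\xpi}{\sigma\sqrt T}\Big)
\qquad\text{for all }x\in\R .
\end{equation}
Letting $x\to\infty$ forces $C=I(1)$, so $I(1)<\infty$ is necessary.
Conversely, if $I(1)<\infty$, then $I/I(1)$ is an increasing homeomorphism of
$[0,1]$. Equation~\eqref{eq:cdf} with $C=I(1)$ then has exactly one solution
$F_\mu$, and this solution is a continuous and strictly increasing distribution
function. Setting $x=q_\mu(r)$ in~\eqref{eq:cdf} gives~\eqref{eq:q}. \qed

\end{document}
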